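\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\title{Sparsity Preservation Characterizes SAGE Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signomial is SAGE if it is a sum of nonnegative signomials with at most one negative term each. Murray, Chandrasekaran and Wierman proved that the summands never need an exponent which is absent from the sum. We ask whether any stronger certificate has this property. Our main theorem says that none does, provided the certificate is invariant under translations, integer dilations and multiplication by exponentials, and each summand has boundedly many negative terms or boundedly many positive terms. This holds in every fixed dimension, for real as well as integer exponents. With one more variable and affine substitutions, a single inequality outside the SAGE cone already produces a fixed support for which no finite set of auxiliary exponents suffices. Polynomials on $\R^n$ behave differently. For them we construct a cancellation-free relative entropy certificate, of size independent of the degree, which is strictly stronger than SAGE and SONC.

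\vspace{1em}
\noindent\textbf{Keywords:} cancellation, certifying nonnegativity, fewnomials, SAGE, signomials, sparsity
\end{abstract}

\section{Introduction}

A standard way to prove that a function is nonnegative is to write it as a sum of pieces whose nonnegativity is easier to see. For a signomial $f(x)=\sum_a f_a\exp(a\cdot x)$, the pieces may involve exponents that cancel in the sum. These auxiliary exponents have to be chosen before a convex program can search for the decomposition, and their number governs the size of that program.

The SAGE certificates of Chandrasekaran and Shah \cite{CS} use as pieces the \emph{AGE functions}, which are the nonnegative signomials with at most one negative coefficient. Murray, Chandrasekaran and Wierman \cite[Theorem 3]{MCW} showed that for these pieces no auxiliary exponent is ever needed. As a result, the size of the program which recognizes SAGE signomials does not depend on the degree, or on where the exponents lie.

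Allowing only one negative term is a severe restriction. One might also allow nonnegative signomials with two negative terms, or with five terms, or squares of trinomials. This raises the question studied here.
\begin{quote}
\emph{Is there any supply of simple pieces which certifies more than SAGE and still needs no auxiliary exponents?}
\end{quote}
A counterexample for one particular supply does not settle the question. One could add the offending signomial to the supply, or use only pieces that are barely outside the SAGE cone. We show that every such attempt fails, so that the theorem of \cite{MCW} characterizes the SAGE cone.

\subsection{Our contributions}

Section \ref{sec:background} recalls the dual description of SAGE and defines the systems of certificates that we consider.

Section \ref{sec:unique} answers the question. Theorem \ref{thm:unique} states that an invariant system which contains SAGE and preserves sparsity is equal to SAGE, as long as each piece has at most $k$ negative terms or at most $k$ positive terms. Here $k$ is arbitrary, and we assume neither closedness nor tractability. Along the way, Proposition \ref{prop:conform} shows that sparsity preservation always implies freedom from cancellation.

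Section \ref{sec:aux} considers the weaker hope that finitely many auxiliary exponents, chosen from the support alone, might be enough. Theorem \ref{thm:aux} rules this out as soon as the system contains the affine copies of one non-SAGE inequality and one spare variable is available. In the same setting, Corollary \ref{cor:power} shows that sparsity preservation forces the number of negative terms in the pieces to grow like a power of the size of the support.

Section \ref{sec:poly} turns to polynomials, where the answer changes. Theorem \ref{thm:poly} gives a cancellation-free certificate which is strictly stronger than SAGE and has size $O(m^3)$ for $m$ terms. Corollary \ref{cor:poly} shows that any improvement of this kind must come from the signs of odd monomials. Section \ref{sec:open} lists two remaining questions.

\subsection{Related work}

\subsubsection{Sparsity preservation for AM/GM certificates}

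Certificates based on the AM/GM inequality go back to Reznick \cite{Rez} and include the SONC polynomials of Iliman and de Wolff \cite{IdW}. The closest earlier results are \cite[Theorem 3]{MCW} and the independent work of Wang \cite{Wang1,Wang2} on supports of SONC decompositions. The property has been extended to conditional SAGE certificates \cite{MCW2} and to the $\mathcal S$-cone \cite{KNT}. All of these results concern pieces with a single term that can be negative. To our knowledge the converse has not been considered.

\subsubsection{Larger cones}

Averkov and Scheiderer \cite{AS} introduced sums of copositive fewnomials in one variable. They described these cones by small semidefinite blocks whose number grows with the degree. Sums of squares have also been combined with SONC \cite{DKS}. For particular cones the need for auxiliary terms is familiar. It appears as fill-in for positive semidefinite matrices with a nonchordal pattern \cite{AHMR}, and in the fact that a nonnegative spline can have negative B-spline coefficients \cite{dBD}. The latter fact suggested Example \ref{ex:small}. Our theorems differ in that they apply to all invariant systems with bounded pieces at once. The limit taken in Section \ref{subsec:auxproof} is a tropical degeneration; see \cite{BRSVY} for tropicalizations of moment cones.

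\subsection{Notation and conventions}

We take $0\in\N$ and write $\chi^a(x)=\exp(a\cdot x)$. A signomial is a finite sum $f=\sum_a f_a\chi^a$, and $\supp f=\{a: f_a\neq0\}$. An exponent $a$ of $f$ is called positive or negative according to the sign of $f_a$. We say that $h$ \emph{conforms} to $f$ if $h_a\ne0$ implies $h_af_a>0$. A signomial is \emph{$k$-bounded} if it has at most $k$ negative terms or at most $k$ positive terms. Numbered results of \cite{MCW} refer to the arXiv version of May 2020.

\section{Background Theory on Sums of Nonnegative Signomials}\label{sec:background}

We use two facts from \cite{MCW}. First, the negative exponents of a nonnegative signomial lie in the convex hull of its positive exponents \cite[Proposition 1]{MCW}. Second, every SAGE signomial is a sum of AGE functions that conform to it \cite[Theorem 3]{MCW}.

\subsection{Testing SAGE with convex functions}

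Let $\Phi_s$ be the set of maxima of at most $s$ affine functions on $\R^n$, and let $\Phi=\bigcup_{s\ge1}\Phi_s$. For $\varphi\in\Phi$, the \emph{$\varphi$-weight} of a term $f_a\chi^a$ is $|f_a|e^{\varphi(a)}$. The total weights of the positive and negative terms are
\[
P(f,\varphi)=\sum_{f_a>0}f_ae^{\varphi(a)},\qquad N(f,\varphi)=\sum_{f_a<0}|f_a|e^{\varphi(a)}.
\]
Both are additive over any decomposition of $f$ into signomials that conform to $f$.

If $\ell$ is affine, then $P(f,\ell)-N(f,\ell)=e^{\ell(0)}f(\nabla\ell)$. So for nonnegative $f$ and $\varphi=\max(\ell_1,\dots,\ell_s)$ we have
\begin{equation}\label{eq:trivial}
N(f,\varphi)\le\sum_i N(f,\ell_i)\le\sum_i P(f,\ell_i)\le s\,P(f,\varphi).
\end{equation}
If $f$ has at most $s$ negative terms, then $N(f,\varphi)\le sP(f,\varphi)$ holds for every $\varphi\in\Phi$, since one can discard all affine pieces except one active piece for each negative exponent.

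The next lemma restates the known description of the dual SAGE cone \cite{CS,MCW}. The appendix contains a proof.

\begin{lemma}\label{lem:dual}
A signomial $f$ is SAGE if and only if $N(f,\varphi)\le P(f,\varphi)$ for all $\varphi\in\Phi$.
\end{lemma}

For instance, $(e^x-1)^4$ is not SAGE, because $\varphi(a)=|a-2|\log2$ gives $N=16$ and $P=14$.

\subsection{Systems of certificates}

A \emph{family} is a set $\G$ of nonnegative signomials on $\R^n$ which is closed under multiplication by nonnegative scalars. We write $\Sigma\G$ for the cone of finite sums of its members. The family \emph{preserves sparsity} if every $f\in\Sigma\G$ is a sum of members supported in $\supp f$. It is \emph{cancellation-free} if these members can be chosen to conform to $f$.

Let $\Lambda$ be one of $\N^n,\Z^n,\Q^n,\R^n$. A family $\G$ with exponents in $\Lambda$ is a \emph{system over $\Lambda$} if
\begin{enumerate}
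\item[(S1)] $\Sigma\G$ contains every AGE function with exponents in $\Lambda$, and
\item[(S2)] for $f\in\Sigma\G$, $a\in\Lambda$, $y\in\R^n$ and integers $q\ge1$, the signomial $\chi^a(x)f(qx+y)$ lies in $\Sigma\G$.
\end{enumerate}
In the variables $e^{x_i}$, condition (S2) says that a certified inequality stays certified after multiplying by a monomial, changing units, or raising the variables to a common power. Each supply of pieces mentioned in the introduction, taken together with the AGE functions, is a system.

\begin{example}\label{ex:small}
Put $t=e^x$. The signomial
\[
f=(t-1)^4(3+t+t^4+3t^5)=3-11t+14t^2-6t^3-6t^6+14t^7-11t^8+3t^9
\]
is a sum of four nonnegative signomials with two negative terms each. We claim that it has no decomposition within $\supp f$ into nonnegative signomials with at most two negative terms.

A nonzero summand $h$ would satisfy $0\le h\le f$, so $h=(t-1)^4Q$ for a polynomial $Q$. Multiplication by $t-1$ adds at least one sign change to a coefficient sequence, and $h$ has at most four sign changes. Hence every such $Q$ has nonnegative coefficients, and so has no term in $t^2$ or $t^3$. Since $h$ has no term in $t^4$ or $t^5$,
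\[
Q=(4u-v)+ut+vt^4+(4v-u)t^5\qquad\text{with }u,v>0.
\]
By symmetry assume $v\ge u$. Then $h_6=4u-10v<0$, $h_8=4u-15v<0$, and $3h_1+2h_2=-5u<0$. So $h$ has at least three negative terms.
\end{example}

\section{A Characterization of the SAGE Cone}\label{sec:unique}

We first state the results of this section and comment on them. The proofs follow in separate subsections.

\subsection{Summary of results}

\begin{theorem}\label{thm:unique}
Let $n,k\ge1$, and let $\G$ be a system over $\Lambda$ whose members are all $k$-bounded. If $\G$ preserves sparsity, then $\Sigma\G$ is the cone of SAGE signomials with exponents in $\Lambda$.
\end{theorem}

The hypothesis covers generalizations of both kinds of piece which occur in \cite{MCW}. AGE functions have one negative term and any number of positive terms. The simplicial signomials of \cite[Theorem 9]{MCW} have at most $n+1$ positive terms and any number of negative terms. Some restriction on the pieces is necessary, since the family of all nonnegative signomials preserves sparsity trivially.

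The theorem can also be read as a statement about cones. Let $K$ be a convex cone of nonnegative signomials which satisfies (S1) and (S2) and has a non-SAGE member. Then for every $k$, some $f\in K$ is not a sum of $k$-bounded members of $K$ supported in $\supp f$. Since $(e^x-1)^4$ is not SAGE, this applies to the sums of copositive $r$-nomials of \cite{AS}, taken over all degrees, for every $r\ge5$. It also applies to every enlargement of those cones that satisfies (S2).

The proof begins with an observation which uses only linear algebra.

\begin{proposition}\label{prop:conform}
Every family that preserves sparsity is cancellation-free.
\end{proposition}

In \cite[Section 5.4]{MCW}, freedom from cancellation is treated as the stronger of the two properties. The proposition shows that they are equivalent. Its proof is modeled on conformal decompositions in linear subspaces \cite{Roc}.

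\subsection{Proof of the cancellation result (Proposition \ref{prop:conform})}

\begin{proof}
We use induction on $|\supp f|$, the case $f=0$ being trivial. Write $f=\sum_{i=1}^rg_i$ with $g_i\in\G$ and $\supp g_i\subset\supp f$. The set
\[
C=\Big\{t\in\R^r_+ : f_a\sum_it_i(g_i)_a\ge0\text{ for all }a\in\supp f\Big\}
\]
is a pointed polyhedral cone containing $(1,\dots,1)$. Hence $f$ is a sum of signomials $h=\sum_it_ig_i$ for which $t$ spans an extreme ray of $C$. Each such $h$ lies in $\Sigma\G$ and conforms to $f$.

If $\supp h\neq\supp f$, the induction hypothesis decomposes $h$ into members that conform to $h$, and therefore to $f$. If $\supp h=\supp f$, then $C$ coincides with $\R^r_+$ near $t$. Extremality then forces $t$ to have a single nonzero coordinate, so $h\in\G$.
\end{proof}

\subsection{Proof of the characterization (Theorem \ref{thm:unique})}

We measure how far $\Sigma\G$ is from SAGE by the largest ratio $N/P$ that it attains. Taking a nearly optimal signomial, we join several copies of it into a chain by AM/GM inequalities, without changing the ratio. A $k$-bounded summand cannot span the whole chain, and we show that beyond the point where it breaks, its ratio is strictly worse than optimal.

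\begin{proof}[Proof of Theorem \ref{thm:unique}]
Define
\[
\kappa_s=\sup\Big\{\frac{N(f,\varphi)}{P(f,\varphi)} : 0\ne f\in\Sigma\G,\ \varphi\in\Phi_s\Big\},\qquad \kappa=\sup_s\kappa_s .
\]
The sequence $\kappa_s$ is nondecreasing, and $\kappa_s\le s$ by \eqref{eq:trivial}. The square $(1-e^{x_1})^2$ shows that $\kappa_1=1$. By Lemma \ref{lem:dual} and (S1), it suffices to prove $\kappa=1$.

\medskip\noindent\emph{Step 1: the sequence stabilizes.}
Let $0\ne g\in\G$ and $\varphi\in\Phi$. We claim that some $\psi\in\Phi_{2^k}$ has $N(g,\psi)\ge N(g,\varphi)$ and $P(g,\psi)\le P(g,\varphi)$. If $g$ has at most $k$ negative terms, keep at most $k$ pieces of $\varphi$, including an active one for each negative exponent.

Otherwise the set $E$ of positive exponents has at most $k$ elements. The lower convex envelope of $\varphi|_E$ is affine on each cell of a subdivision of $\conv E$. There are at most $2^k$ cells, since each is the convex hull of a subset of $E$. The envelope therefore extends to some $\psi\in\Phi_{2^k}$. We have $\psi\le\varphi$ on $E$ and $\psi\ge\varphi$ on $\conv E$, which contains the negative exponents. This proves the claim.

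Thus $N(g,\varphi)\le\kappa_{2^k}P(g,\varphi)$ for all $g\in\G$ and $\varphi\in\Phi$. By Proposition \ref{prop:conform} the same holds on $\Sigma\G$, so $\kappa=\kappa_{2^k}<\infty$. Let $s$ be the least index with $\kappa_s=\kappa$. We assume $s\ge2$ and derive a contradiction.

\medskip\noindent\emph{Step 2: a nearly optimal signomial.}
Put $\eta=(\kappa-\kappa_{s-1})/2>0$ and $L=k+1$. Choose a large $T>0$, and then a large integer $q\ge2$, so that $\lambda=1/q$ satisfies
\begin{equation}\label{eq:constants}
\kappa_{s-1}\,e^{\lambda T}(1+e^{-T})\le\kappa-\eta,\qquad \frac{\lambda}{1-\lambda}\le\eta .
\end{equation}
Then fix $\epsilon$ with
\begin{equation}\label{eq:eps}
0<\epsilon<\min\Big\{\eta,\ \frac{\eta(\lambda\eta)^L}{L+1}\Big\}.
\end{equation}
Take $g\in\Sigma\G$ and $\varphi=\max(\ell_1,\dots,\ell_s)$ with $P(g,\varphi)=1$ and $N(g,\varphi)\ge\kappa-\epsilon$. After replacing $g(x)$ by $g(qx)$ and $\varphi(a)$ by $\varphi(a/q)$, we may assume $\supp g\subset q\Lambda$.

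Since $\kappa-\epsilon>\kappa_{s-1}$, we have $\varphi\notin\Phi_{s-1}$. In particular the gradients $y_i=\nabla\ell_i$ are distinct. Choose $u\in\N^n$ and number the pieces so that
\[
u\cdot y_1<u\cdot y_2<\dots<u\cdot y_s .
\]
Partition the negative exponents of $g$ into sets $B_1,\dots,B_s$ with $\varphi=\ell_i$ on $B_i$. Let $w_b=|g_b|e^{\varphi(b)}$ and $W_i=\sum_{b\in B_i}w_b$. Testing $g$ against $\ell_i$ gives $W_i\le1$. Testing it against $\max_{j\ne i}\ell_j$ gives $N(g,\varphi)-W_i\le\kappa_{s-1}$, so $W_i\ge\eta$. Consequently
\begin{equation}\label{eq:theta}
\theta:=\frac{\lambda W_s}{(1-\lambda)W_1}\quad\text{satisfies}\quad\lambda\eta\le\theta\le1 .
\end{equation}
All of these data stay fixed from now on. The only remaining parameter is $R$, which tends to infinity through multiples of $q$.

\medskip\noindent\emph{Step 3: the chain.}
For $0\le c\le L$ and $1\le i\le s$, set
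\[
\ell_{c,i}(a)=\omega_c(a)+\ell_i(a-cRu).
\]
Here $\omega_0=0$, and the affine functions $\omega_1,\dots,\omega_L$ are determined by requiring $\ell_{c+1,1}=\ell_{c,s}$. Let $\Psi$ be the maximum of the list
\begin{equation}\label{eq:list}
\ell_{0,1},\ \dots,\ \ell_{0,s}=\ell_{1,1},\ \dots,\ \ell_{1,s}=\ell_{2,1},\ \dots,\ \ell_{L,s}.
\end{equation}
We say that a point has \emph{level} $t$ if it has the form $a=tRu+a^0$, with $t$ and $a^0$ independent of $R$. Only finitely many pairs $(t,a^0)$ will occur. At such a point,
\[
\ell_{c,i+1}(a)-\ell_{c,i}(a)=R\,(t-c)\,u\cdot(y_{i+1}-y_i)+O(1).
\]
This tends to $+\infty$ if $c<t$ and to $-\infty$ if $c>t$. For large $R$ we obtain the following.
\begin{itemize}
\item[(a)] At an integer level $c$, we have $\Psi=\max_i\ell_{c,i}$. Every other function in \eqref{eq:list} is below $\Psi$ by an amount tending to infinity.
\item[(b)] At a level strictly between $c$ and $c+1$, we have $\Psi=\ell_{c,s}$.
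\end{itemize}

Write $\hat\chi^a=e^{-\Psi(a)}\chi^a$, a term of $\Psi$-weight one. By (a), for $a\in\supp g$ we have $\Psi(a+cRu)=\omega_c(a+cRu)+\varphi(a)$. Therefore
\[
g^{(c)}:=\theta^c\sum_ag_ae^{\varphi(a)}\,\hat\chi^{a+cRu}
\]
is a positive multiple of $\chi^{cRu}(x)\,g(x-\nabla\omega_c)$, and it lies in $\Sigma\G$ by (S2).

For $0\le c<L$, $b\in B_s$ and $b'\in B_1$, put
\[
p=b+cRu,\qquad p'=b'+(c+1)Ru,\qquad z=(1-\lambda)p+\lambda p'.
\]
The point $z$ has level $c+\lambda$, and it lies in $\Lambda$ because $p,p'\in q\Lambda$. At all three points $\Psi$ agrees with the affine function $\ell_{c,s}=\ell_{c+1,1}$. By the AM/GM inequality,
\[
J_{c,b,b'}=(1-\lambda)\hat\chi^{p}+\lambda\hat\chi^{p'}-\hat\chi^{z}
\]
is an AGE function. Now define
\[
f=\sum_{c=0}^Lg^{(c)}+\sum_{c=0}^{L-1}\ \sum_{b\in B_s,\ b'\in B_1}\frac{\theta^cw_bw_{b'}}{(1-\lambda)W_1}\,J_{c,b,b'}\ \in\ \Sigma\G .
\]
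The second sum contributes $\theta^cw_b\hat\chi^p$ at $p$ and $\theta^{c+1}w_{b'}\hat\chi^{p'}$ at $p'$. So it exactly cancels the terms of $g^{(c)}$ that come from $B_s$ and the terms of $g^{(c+1)}$ that come from $B_1$. It replaces them by negative terms of the same total weight at level $c+\lambda$. The positive terms of $f$ are those of the $g^{(c)}$, and they have total weight $\theta^c$ at level $c$. With $S=\sum_{c=0}^L\theta^c\le L+1$, we get
\begin{equation}\label{eq:chain}
P(f,\Psi)=S,\qquad N(f,\Psi)\ge(\kappa-\epsilon)S .
\end{equation}

\medskip\noindent\emph{Step 4: every summand loses.}
Let $h\in\G$ conform to $f$. Let $P_c$ be the $\Psi$-weight of its positive terms at level $c$, with $P_{L+1}=0$. Let $N_c$ be the $\Psi$-weight of its negative terms at levels $c$ and $c+\lambda$. Put $P=P(h,\Psi)$, and note that $N(h,\Psi)\le\kappa P$.

We will test $h$ against several functions $\psi$. The errors below come only from the factors $e^{\psi(a)-\Psi(a)}$ with $a\in\supp f$, so every $o(1)$ is uniform in $h$.

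First let $1\le c\le L$, and take
\[
\psi(a)=\max_{2\le i\le s}\ell_{c,i}(a)-T\Big(\frac{u\cdot a}{R\|u\|^2}-c\Big)\ \in\ \Phi_{s-1}.
\]
The subtracted term equals $T(t-c)+o(1)$ at level $t$. Since the terms from $B_1$ have been cancelled at level $c$, we have $\psi\ge\Psi-\lambda T-o(1)$ at all exponents counted in $N_c$. By (a), the factor $e^{\psi-\Psi}$ is at most $1+o(1)$ at level $c$, at most $e^{-T}+o(1)$ at level $c+1$, and $o(1)$ at the other integer levels. Thus
\[
e^{-\lambda T}N_c\le\kappa_{s-1}(P_c+e^{-T}P_{c+1})+o(1)P.
\]
Summing and using \eqref{eq:constants} gives
\begin{equation}\label{eq:right}
\sum_{c\ge j}N_c\le(\kappa-\eta)\sum_{c\ge j}P_c+o(1)P\qquad\text{for }1\le j\le L.
\end{equation}

Next, since $h$ is $k$-bounded and $L=k+1$, there is a $j\in\{1,\dots,L\}$ such that $h$ has no negative term at level $j-1+\lambda$, or no positive term at level $j$. In the first case, let $\psi$ be the maximum of the functions that strictly precede $\ell_{j,1}$ in \eqref{eq:list}. In the second case, include $\ell_{j,1}$ as well.

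In both cases $\psi\le\Psi$, with equality at all negative exponents of $h$ of level less than $j$. In the first case this uses the cancellation of the terms from $B_s$ at level $j-1$. By (a), $\psi-\Psi\to-\infty$ at all positive exponents of $h$ of level at least $j$. Hence
\begin{equation}\label{eq:left}
\sum_{c<j}N_c\le\kappa\sum_{c<j}P_c+o(1)P .
\end{equation}
Adding \eqref{eq:right} and \eqref{eq:left} yields a bound that no longer mentions $j$:
\begin{equation}\label{eq:loss}
N(h,\Psi)\le(\kappa+o(1))\,P(h,\Psi)-\eta P_L .
\end{equation}

By Proposition \ref{prop:conform}, $f$ is a sum of members of $\G$ that conform to it. Summing \eqref{eq:loss} over these members and using \eqref{eq:chain} gives $(\kappa-\epsilon)S\le(\kappa+o(1))S-\eta\theta^L$. Letting $R\to\infty$, we find $\eta\theta^L\le\epsilon(L+1)$. This contradicts \eqref{eq:eps} and \eqref{eq:theta}. Therefore $s=1$ and $\kappa=1$.
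\end{proof}

Dilation was used only to place the points $z$ in $\Lambda$. For $\Lambda=\Q^n$ or $\R^n$, the theorem therefore needs (S2) only with $q=1$.

\section{The Role of Auxiliary Exponents}\label{sec:aux}

A system that fails to preserve sparsity could still be usable. It would be enough to have, for each finite support $A$, a finite set $A'$ which accommodates the decompositions of all certified signomials supported in $A$. This section shows that affine invariance excludes even that.

\subsection{When no finite set of exponents suffices}

Throughout the section, $g$ is a nonnegative signomial on $\R^n$ which has $m$ terms and is not SAGE. Let $K(g)$ be the convex cone of signomials on $\R^{n+1}$ generated by the AGE functions and the \emph{copies}
\[
\chi^a(x)\,g(Mx+y),\qquad a\in\R^{n+1},\quad M\in\R^{n\times(n+1)},\quad y\in\R^n .
\]

\begin{theorem}\label{thm:aux}
For every $k$ there are a finite set $A\subset\R^{n+1}$ and signomials $f^{(t)}\in K(g)$, $t\ge1$, supported in $A$, with the following property. For every finite $A'\subset\R^{n+1}$ and all sufficiently large $t$, the signomial $f^{(t)}$ is not a sum of $k$-bounded nonnegative signomials supported in $A'$.
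\end{theorem}

The conclusion allows arbitrary $k$-bounded nonnegative summands, whether or not they belong to $K(g)$. For example, take $g=(e^x-1)^4$ and $k=100$. On one fixed support in two variables, copies of $g$ and AGE functions then prove inequalities beyond the reach of all nonnegative signomials with a hundred negative terms, on any finite set of exponents chosen in advance.

The same construction gives a quantitative companion to Theorem \ref{thm:unique}.

\begin{corollary}\label{cor:power}
There is a constant $\kappa_0>1$, depending only on $g$, with the following property. If a family $\G$ on $\R^{n+1}$ preserves sparsity and $K(g)\subset\Sigma\G$, then for every $r\ge1$ some member of $\G$ has at most $m^r$ terms and at least $\kappa_0^r/2$ negative terms.
\end{corollary}

\subsection{Amplifying a single inequality (Corollary \ref{cor:power})}

Say that a signomial $h$ has \emph{gain} $\rho$ on a polytope $X\subset\R^{n+1}$ if
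\begin{equation}\label{eq:gain}
h=\sum_ic_ie^{\alpha_i}-\sum_jw_je^{\beta_j},\qquad c_i,w_j>0,\quad\sum_ic_i=1,\quad\sum_jw_j=\rho,
\end{equation}
where $\alpha_i$ and $\beta_j$ are affine functions with $\max_X\alpha_i\le0$ and $\max_X\beta_j=0$. Their gradients need not be distinct. By Lemma \ref{lem:dual}, after scaling $g$ we can fix $\varphi=\max_i\ell_i$ with $P(g,\varphi)=1$ and $\kappa_0:=N(g,\varphi)>1$.

\begin{lemma}\label{lem:amplify}
For each $r\ge1$, the cone $K(g)$ contains signomials with gain arbitrarily close to $\kappa_0^r$ on suitable polytopes, and with at most $m^r$ terms in \eqref{eq:gain}.
\end{lemma}

\begin{proof}
For $a\in\supp g$, put $v_a=g_ae^{\varphi(a)}$ and $\zeta_a(x',x_0)=x_0+a\cdot x'-\varphi(a)$, where $(x',x_0)\in\R^n\times\R$. Each $\zeta_a$ has maximum $0$ on $X_0=\conv\{(\nabla\ell_i,\ell_i(0))\}_i$. So
\[
G(x',x_0):=e^{x_0}g(x')=\sum_av_ae^{\zeta_a}
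\]
has gain $\kappa_0$ on $X_0$. This settles $r=1$.

Suppose that $h\in K(g)$ has gain $\rho$ on $X$, as in \eqref{eq:gain}. We replace each vertex $\xi$ of $X$ by a small flattened copy of $X_0$. Choose a nonconstant affine function $\nu_\xi$ that vanishes at $\xi$ and is negative at the other vertices. Choose a linear map $\pi_\xi:\R^{n+1}\to\R^n$ so that, for $\epsilon>0$, the affine map
\[
U_\xi(x)=\big(\epsilon^{-1}\pi_\xi(x-\xi),\ \epsilon^{-2}\nu_\xi(x)\big)
\]
is invertible. Put $X_\xi=U_\xi^{-1}(X_0)$ and $X'=\conv\bigcup_\xi X_\xi$.

As $\epsilon\to0$, the set $X_\xi$ shrinks to $\xi$. The function $\zeta_a\circ U_\xi$ has maximum $0$ on $X_\xi$. On $X_{\xi'}$ with $\xi'\ne\xi$, it equals $\epsilon^{-2}\nu_\xi+O(\epsilon^{-1})$ and tends uniformly to $-\infty$.

For each $j$, choose a vertex $\xi$ with $\beta_j(\xi)=0$ and write $U_j=U_\xi$. Fix $\delta\in(0,1)$. For small $\epsilon$ we have $\max_{X'}\zeta_a\circ U_j=0$, and
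\[
\alpha_i\le\delta,\qquad\beta_j\le\delta,\qquad\zeta_a\circ U_j-\delta\le\beta_j\qquad\text{on }X'.
\]
Indeed, these inequalities hold on each $X_\xi$ and hence on the convex hull.

Define affine functions $\gamma_{j,a}$ by $\zeta_a\circ U_j-\delta=(1-\delta)\beta_j+\delta\gamma_{j,a}$. Then $\gamma_{j,a}\le\beta_j\le\delta$ on $X'$. By the AM/GM inequality,
\[
J_{j,a}=e^{\beta_j}+\delta e^{\gamma_{j,a}}-e^{\zeta_a\circ U_j-\delta}
\]
is an AGE function. Since the positive $v_a$ sum to one, $K(g)$ contains
\begin{align*}
&h+\sum_jw_j\Big(e^{-\delta}\,G\circ U_j+\sum_{v_a>0}v_aJ_{j,a}\Big)\\
&\qquad=\sum_ic_ie^{\alpha_i}+\delta\sum_j\sum_{v_a>0}w_jv_ae^{\gamma_{j,a}}-e^{-\delta}\sum_j\sum_{v_a<0}w_j|v_a|e^{\zeta_a\circ U_j}.
\end{align*}
Subtract $\delta$ from each $\alpha_i$ and $\gamma_{j,a}$, compensating in the coefficients, and divide by $e^\delta(1+\delta\rho)$. The result has gain $e^{-2\delta}\rho\kappa_0/(1+\delta\rho)$ on $X'$, which tends to $\rho\kappa_0$ as $\delta\to0$. Each negative term of \eqref{eq:gain} has been replaced by $m$ terms, so the induction is complete.
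\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Take $h$ and $X$ from Lemma \ref{lem:amplify} with gain $\rho>\max(1,\kappa_0^r/2)$, and let $\sigma(a)=\max_{x\in X}a\cdot x$. The two sums in \eqref{eq:gain} have $\sigma$-weights at most $1$ and exactly $\rho$. Collecting equal exponents lowers both weights by the same amount, so $h\neq0$ and $N(h,\sigma)\ge\rho P(h,\sigma)$. By Proposition \ref{prop:conform}, some nonzero member of $\G$ that conforms to $h$ satisfies the same inequality. By the remark after \eqref{eq:trivial}, it has at least $\rho$ negative terms.
\end{proof}

\subsection{Proof of the theorem on auxiliary exponents (Theorem \ref{thm:aux})}\label{subsec:auxproof}

The certificate of Lemma \ref{lem:amplify} uses $r$ nested scales of the polytope $X$. When $X$ is dilated, a fixed finite set of exponents can detect only the faces of $X$, and these are nested to depth at most $n+1$. The proof turns this difference into a bound on the gain.

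\begin{proof}[Proof of Theorem \ref{thm:aux}]
Put $D=2^k$. By Lemma \ref{lem:amplify}, take $h\in K(g)$ as in \eqref{eq:gain} with gain $\rho>3D^{n+1}$ on a polytope $X$. For $t\ge1$ define
\[
H_t=1+\sum_ic_ie^{t\alpha_i}+\frac1\rho\sum_jw_je^{t\rho\beta_j}-\sum_jw_je^{t\beta_j},\qquad f^{(t)}(x)=H_t(x/t).
\]
For all real $\alpha$ and $\beta$ we have
\[
1+e^{t\alpha}-e^\alpha\ge0,\qquad e^\beta+\rho^{-1}e^{t\rho\beta}-e^{t\beta}\ge0 .
\]
The second inequality is clear for $\beta\le0$, and for $\beta>0$ it follows from $e^{t\beta}\le1-\rho^{-1}+\rho^{-1}e^{t\rho\beta}$. Thus $H_t-h$ is SAGE, and $f^{(t)}\in K(g)$. The support of $f^{(t)}$ lies in the set $A$ consisting of $0$ and all $\nabla\alpha_i$, $\nabla\beta_j$ and $\rho\nabla\beta_j$. This set does not depend on $t$.

Let $\sigma(a)=\max_{x\in X}a\cdot x$, and let $F(a)$ be the face of $X$ on which the maximum is attained. We call $p_ae^{t\sigma(a)}$ the \emph{normalized coefficient} of a signomial $p$ at $a$. For affine $\alpha$, the term $e^{t\alpha(x/t)}$ has normalized coefficient $e^{t\max_X\alpha}$. So the three positive groups in $H_t$ contribute at most $3$ in total, and the negative group contributes $-\rho$. It follows that
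\begin{equation}\label{eq:negative}
\sum_af^{(t)}_ae^{t\sigma(a)}D^{\dim F(a)}\le3D^{n+1}-\rho<0 .
\end{equation}

Suppose that, along a sequence $t\to\infty$, each $f^{(t)}$ is a sum of $k$-bounded nonnegative signomials supported in a finite set $A'$. We may assume $A\subset A'$. By Carath\'eodory's theorem we may also assume that there are exactly $|A'|$ summands, some possibly zero.

Let $p$ be one of the summands and let $y\in X$. Then
\begin{equation}\label{eq:window}
0\le p(ty+z)=\sum_{a\in A'}p_ae^{t\sigma(a)}\,e^{-t(\sigma(a)-a\cdot y)}\,\chi^a(z)\le f^{(t)}(ty+z).
\end{equation}
For $\|z\|\le1$ the right side is bounded independently of $t$. The functions $\chi^a$ with $a\in A'$ are linearly independent on the unit ball, so their coefficients in \eqref{eq:window} are bounded too. Choosing $y\in F(a)$ shows that the normalized coefficient of $p$ at $a$ is bounded.

Pass to a subsequence along which the normalized coefficients of all summands converge. By \eqref{eq:negative}, one of the limits $(\hat p_a)_{a\in A'}$ satisfies
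\begin{equation}\label{eq:limitneg}
\sum_a\hat p_aD^{\dim F(a)}<0 .
\end{equation}
The signomial $\hat p=\sum_a\hat p_a\chi^a$ is $k$-bounded, because this is a closed condition. For a nonempty face $F$ of $X$, possibly $X$ itself, take $y$ in the relative interior of $F$ and let $t\to\infty$ in \eqref{eq:window}. We find that
\[
\hat p^F:=\sum_{a:\,F\subset F(a)}\hat p_a\chi^a\quad\text{is nonnegative.}
\]

Let $\mathcal F=\{F(b):\hat p_b<0\}$. We claim that $|\mathcal F|\le D$. This is clear if $\hat p$ has at most $k$ negative terms, so suppose that it has at most $k$ positive terms. If $\hat p_b<0$, then $b$ is a negative exponent of $\hat p^{F(b)}$. Hence $b$ is a convex combination, with positive weights, of a set $E$ of positive exponents $a$ that satisfy $F(b)\subset F(a)$. A point of $X$ that maximizes every $a\in E$ also maximizes $b$. So $F(b)=\bigcap_{a\in E}F(a)$, and there are at most $2^k$ choices of $E$.

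Define numbers $\mu_F$ for $F\in\mathcal F$, in order of increasing dimension, by
\[
\sum_{F'\in\mathcal F,\ F'\subset F}\mu_{F'}=D^{\dim F}.
\]
By induction $0\le\mu_F\le D^{\dim F}$, because the proper faces of $F$ contribute at most $D\cdot D^{\dim F-1}$ to this sum. For a face $F\notin\mathcal F$, the same estimate shows that the sum is at most $D^{\dim F}$. Therefore
\[
0\le\sum_{F\in\mathcal F}\mu_F\,\hat p^F(0)=\sum_a\hat p_a\sum_{F\in\mathcal F,\ F\subset F(a)}\mu_F\le\sum_a\hat p_aD^{\dim F(a)}.
\]
The last step uses that the inner sum equals $D^{\dim F(a)}$ whenever $\hat p_a<0$. This contradicts \eqref{eq:limitneg}.
\end{proof}

\section{Sparsity-Preserving Certificates for Polynomials}\label{sec:poly}

We now consider polynomials that are nonnegative on all of $\R^n$. An exponent is \emph{even} if it lies in $(2\N)^n$, and \emph{odd} otherwise. A \emph{square term} is a positive multiple of a monomial with even exponent. An \emph{AGE polynomial} is a nonnegative polynomial with at most one non-square term. Sums of AGE polynomials are the SAGE polynomials, which coincide with the SONC polynomials \cite[Section 5]{MCW}.

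For $s\in\{\pm1\}^n$, let $p_s(x)=p(s_1e^{x_1},\dots,s_ne^{x_n})$ be the signomial obtained by restricting $p$ to an orthant. Our terminology for families carries over to polynomials, and so does Proposition \ref{prop:conform} with its proof. We call a cone of polynomials \emph{invariant} if it is closed under multiplication by square terms and under the substitutions $x\mapsto(t_1x_1^q,\dots,t_nx_n^q)$, where $t_i\ne0$ and $q\ge1$ is an integer.

\subsection{A consequence of the signomial theorem}

\begin{corollary}\label{cor:poly}
Let $\G$ be a family of nonnegative polynomials that contains the AGE polynomials and preserves sparsity. Suppose that $\Sigma\G$ is invariant and that each member of $\G$ has at most $k$ non-square terms. Then $p_s$ is SAGE for every $p\in\Sigma\G$ and every $s$.
\end{corollary}

\begin{proof}
Identify polynomials having only even exponents with signomials over $\N^n$ by setting $x_i^2=e^{y_i}$. Since $\G$ preserves sparsity, every such polynomial in $\Sigma\G$ is a sum of members of $\G$ of the same kind, within its own support. These members therefore form a system to which Theorem \ref{thm:unique} applies. For $p\in\Sigma\G$, the polynomial $p(s_1x_1^2,\dots,s_nx_n^2)$ lies in $\Sigma\G$ and corresponds to $p_s$.
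\end{proof}

\subsection{A certificate stronger than SAGE}

Corollary \ref{cor:poly} leaves room for improvement, because the polynomial SAGE test treats all odd terms as if they were negative at the same time. Separate treatment of orthants has been used to improve SONC bounds \cite{Sei}, but there may be exponentially many orthants to consider. Making the case distinction inside each summand avoids this cost.

Call $p$ a \emph{pair polynomial} if its coefficients at even exponents are nonnegative, it has at most two odd terms, and every $p_s$ is SAGE. Let $\HH$ be the family of all AGE polynomials and all pair polynomials.

\begin{theorem}\label{thm:poly}
The family $\HH$ is cancellation-free. The cone $\Sigma\HH$ is invariant and strictly contains the SAGE polynomials. For a polynomial with $m$ terms in $n\le m$ variables, membership in $\Sigma\HH$ is expressed by a relative entropy program with $O(m^3)$ variables and constraints, whatever the degree.
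\end{theorem}

\begin{proof}
We remove auxiliary exponents by Fourier--Motzkin elimination. Let $f$ be a sum of members of $\HH$, and suppose that $a\notin\supp f$ occurs in some summand. Let $g_i$ be the summands with coefficient $u_i>0$ at $a$, and let $h_j$ be those with coefficient $-v_j<0$. Then $U:=\sum_iu_i=\sum_jv_j$. Replace these summands by the polynomials $r_{ij}=(v_jg_i+u_ih_j)/U$. This preserves the total, removes $a$, and introduces no new exponent. We check that $r_{ij}\in\HH$, noting that all its orthant restrictions are SAGE.

If $a$ is even, then $h_j$ is an AGE polynomial whose terms away from $a$ are all square terms. So $r_{ij}$ is an AGE polynomial if $g_i$ is one, and a pair polynomial if $g_i$ is one. If $a$ is odd, then $g_i$ and $h_j$ have nonnegative coefficients at even exponents, and each has at most one odd exponent besides $a$. So $r_{ij}$ is a pair polynomial. Repeating this step shows that $\HH$ preserves sparsity, and Proposition \ref{prop:conform} shows that it is cancellation-free.

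Multiplication by square terms and substitutions with odd $q$ preserve $\HH$. For even $q$, the image of a member has only even exponents, and its restriction to the positive orthant is SAGE. By \cite[Theorem 3]{MCW} it is a sum of AGE polynomials. Thus $\Sigma\HH$ is invariant.

For strictness we vary an example from \cite[Section 5.1]{MCW}. The polynomial
\[
p=1+\tau(x-x^3)+x^4
\]
equals $(x^2\mp\sqrt2\,x-1)^2$ at $\tau=\pm2\sqrt2$, so it is nonnegative for $|\tau|\le2\sqrt2$. Each of its two orthant restrictions has at most one negative term. Hence $p$ is a pair polynomial on this whole range. It can be SAGE only for $|\tau|\le1$, because its signomial representative $1-|\tau|e^x-|\tau|e^{3x}+e^{4x}$ must then be nonnegative at $x=0$.

Finally, by sparsity preservation, $f\in\Sigma\HH$ if and only if $f$ lies in the sum of the following $O(m^2)$ convex cones on $\supp f$. There is one cone of AGE polynomials for each exponent, and one cone of pair polynomials for each pair $\{b,b'\}$ of odd exponents. Pair polynomials with fewer than two odd terms are already AGE.

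For a given pair, the signs $(s^b,s^{b'})$ take the two values $\pm(1,1)$ if $b\equiv b'\pmod 2$, and all four values otherwise. Each of the resulting signomials can be negative only at $b$ and $b'$. By \cite[Theorem 3]{MCW}, it is SAGE exactly when it lies in the sum of the two corresponding AGE cones. Each AGE cone has a relative entropy description of size $O(m)$ \cite[Section 2.1]{MCW}, which gives the total $O(m^3)$.
\end{proof}

The chain of Section \ref{sec:unique} cannot be built from pair polynomials. It feeds the negative terms of each copy into AM/GM inequalities as positive terms, and an odd monomial cannot play that role.

\section{Towards a Computational Characterization of SAGE}\label{sec:open}

Two questions remain. First, Theorem \ref{thm:aux} uses one more variable than $g$ has, whereas Theorem \ref{thm:unique} does not. We do not know whether some affinely invariant univariate system with real exponents and $k$-bounded pieces, strictly stronger than SAGE, can work with a finite auxiliary set for each support.

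Second, our results concern decompositions into simple pieces. They are not lower bounds for arbitrary algorithms or convex lifts. It would be interesting to know whether an affinely invariant cone that lies strictly above SAGE, and is defined in all dimensions, can be recognized in polynomial time. By Theorem \ref{thm:unique}, any sparsity-preserving description of such a cone must use pieces in which the numbers of positive and of negative terms are both unbounded.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:dual}}

\begin{proof}
By the remark after \eqref{eq:trivial}, every AGE function satisfies $N\le P$. Since $P(f,\varphi)-N(f,\varphi)$ is linear in $f$, every SAGE signomial does too.

Conversely, suppose that $f$ is not SAGE, and put $A=\supp f$. The AGE functions supported in $A$ form finitely many closed convex cones inside the closed pointed cone of nonnegative signomials. Their sum is therefore closed. So there is a $v\in\R^A$ with $\sum_af_av_a<0$ and $\sum_ah_av_a\ge0$ for every AGE function $h$ supported in $A$. In particular $v\ge0$. After adding a small multiple of the all-ones vector, which represents evaluation at $x=0$, we may assume $v>0$.

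Suppose that $b\in A$ is a convex combination $\sum_{a\in A}\lambda_aa$. Then
\[
\sum_a\lambda_av_a^{-1}\chi^a-\Big(\prod_av_a^{-\lambda_a}\Big)\chi^b
\]
is an AGE function, and pairing it with $v$ gives $\log v_b\le\sum_a\lambda_a\log v_a$. Thus $\log v$ agrees on $A$ with its lower convex envelope, which extends to some $\varphi\in\Phi$. For this $\varphi$ we have $P(f,\varphi)-N(f,\varphi)=\sum_af_av_a<0$.
\end{proof}

\end{document}
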